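# Generalized Network Tomography at the Oracle Rate, Even from a Single Path

Claude

*Autonomous unpublished manuscript*

**Abstract**—Tomography schemes that use only unicast probes usually fix a parametric model for the link delays. In Thoppe's scheme, the model ensures that the delay distribution of one path leaves only finitely many possibilities for its links. In this paper we show that this finiteness survives in a nonparametric model. We consider link densities of Sobolev smoothness $s>1$, each positive on an unknown interval $[0,T_j]$. On an open dense set of such densities, one path distribution has only finitely many factorizations in each smoothness ball. If the routing matrix is 1-identifiable, the path marginals determine all links, whatever its rank. We give an algorithm that, from $n$ probes per path, estimates link $j$ with $L^1$ error $O(n^{-s/(2s+2\ell_j-1)})$, where $\ell_j$ is the length of the shortest path through $j$. This rate is optimal even for an oracle that knows every other link. For a single path we prove a dichotomy: near any tuple of densities, either all links can be estimated at the oracle rate or no estimator is uniformly consistent. The idea is that the complex roots of the moment generating functions of different links approach different vertical lines.

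## I. Introduction

Network tomography [2] infers the behavior of links from measurements on paths. In the delay problem, a binary matrix $A$ relates the independent link delays $X$ to the path delays $Y=AX$. Multicast probes sample the joint law of $Y$, which identifies the links nonparametrically, up to shifts, under mild conditions [3], [4]. Unicast probes sample only the marginals of $Y$. When $A$ is rank deficient, the available methods for such data are parametric [5], [1].

The generalized network tomography (GNT) scheme of Thoppe [1] gives each link a generalized hyperexponential law with $d$ unknown weights. Its first phase treats *each path alone*. The moment generating function (MGF) of the path yields a square polynomial system, the elementary polynomial system (EPS), which generically has finitely many solutions. The other paths serve only to choose among them. Since the model class becomes dense as $d\to\infty$, it is natural to ask whether this picture persists without a parametric model. Can one path still determine its links up to finitely many alternatives? If so, how many extra probes does one link cost when the others are unknown?

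We answer both questions for smooth densities that are positive on bounded intervals. Generically, the alternatives are finite in number in every smoothness ball (Theorem 1), and 1-identifiability removes them (Theorem 2). Not knowing the other links costs only a constant factor (Theorems 3 and 4). Given coarse prior information, a single path is enough (Theorem 5). For example, if $N$ densities have logarithmic derivatives in known disjoint intervals, all of them can be estimated from samples of $X_1+\dots+X_N$ at the rate $n^{-s/(2s+2N-1)}$.

This is the classical rate of deconvolution with a *known* error law whose transform decays with order $N-1$ [6]; see [7] for known transforms with zeros. Work on unknown error laws uses a separate sample of errors [8], partial knowledge of the error transform [9], symmetry of the error [10], or multivariate observations [11]. The rates in [9] and [11] are logarithmic. We know of no earlier result in which every factor of a univariate convolution is unknown and nonparametric and is estimated at its oracle rate.

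Several tools are borrowed. The rule that matches low roots to links is the intersection rule of [1], and coprimeness is the usual condition in multichannel blind identification [12]. The root asymptotics in Lemma 1 are classical [13]. Exchanging roots is standard in phase retrieval [14]. Lemma 4 is a version of Levin's interpolation theorem for sine-type functions [15]. Stable recovery of one such function from all its roots is studied in [16].

Section II sets up the model. Section III describes the factorizations of a path distribution. Section IV develops the algorithm and proves that it is optimal, and Section V removes the need for several paths. Examples and a discussion follow in Sections VI and VII.

## II. Model and Problem Description

We write $[N]=\{1,\dots,N\}$ and $M_h(z)=\int h(u)e^{-zu}du$. For a density $f$, the *roots of $f$* are the complex zeros of its MGF $M_f$. They form the set $Z_f$ and are counted with multiplicity. They are non-real and occur in conjugate pairs. The *height* of $z$ is $|\operatorname{Im}z|$, and the height of a set is the least height of its points. Positive constants $c,C$ may change from line to line.

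Fix a real $s>1$. Let $\mathcal P$ be the set of probability densities
$$f(u)=T^{-1}\varphi(u/T)\,\mathbf 1_{[0,T]}(u),\qquad T>0,\quad \varphi\in H^s(0,1),\quad \min_{[0,1]}\varphi>0 .$$
Neighborhoods in $\mathcal P$ refer to the norm of $(T,\varphi)$ in $\mathbb R\times H^s$. For $R\ge1$, the smoothness ball $\mathcal F_R\subset\mathcal P$ is defined by
$$R^{-1}\le T\le R,\qquad \varphi\ge R^{-1},\qquad \|\varphi\|_{H^s}\le R .$$
Every $f\in\mathcal P$ has a neighborhood inside some $\mathcal F_R$. Because $s>1$, the set $\mathcal F_R$ is compact in the coarser topology of $\mathbb R\times H^1$. Compactness and convergence within $\mathcal F_R$ refer to this coarser topology.

The matrix $A\in\{0,1\}^{m\times N}$ is known and has no zero row or column. Following [1], path $i$ has link set $p_i$ and length $N_i=|p_i|$, and $\mathcal G_j=\{i:j\in p_i\}$. The matrix is *1-identifiable* if its columns are pairwise linearly independent, which here means distinct. We put $\ell_j=\min_{i\in\mathcal G_j}N_i$.

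The links have densities $\mathbf f=(f_1,\dots,f_N)\in\mathcal P^N$ with unknown endpoints $T_j$. For each $i$ we observe IID samples $Y_{i1},\dots,Y_{in}$ of $Y_i$, whose MGF is $G_i=\prod_{j\in p_i}M_{f_j}$. The goal is to estimate each $f_j$ in $L^1(\mathbb R)$.

**Definition 1.** The *slope* of $f\in\mathcal P$ is $\theta_f=T^{-1}\log(f(T)/f(0))$. A tuple $\mathbf f$ is *regular* if no two of its members have the same slope or a common root.

Some restriction on the densities is needed. Suppose the links are exponential with rates at most $\lambda$, and let $Av=0$ with $0<\|v\|_\infty\le1$. Multiplying the $j$th MGF by $(\lambda/(\lambda+z))^{v_j}$ leaves its Lévy density nonnegative and changes no path marginal. So the denseness of the model in [1] does not by itself give a nonparametric conclusion.

## III. Factoring a Path Distribution

After clearing denominators, the EPS asks for the factorizations of a polynomial of degree $dN_i$ into $N_i$ factors of degree $d$. Its solutions are thus ways of sharing roots among links. We study the same problem with infinitely many roots.

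### A. Location of the Roots

Put $\zeta_k=\theta_f+2\pi\mathrm ik/T$ for $k\in\mathbb Z$, and $S_f(z)=zM_f(z)$.

**Lemma 1.** There is a $W$ such that the following hold uniformly over $f\in\mathcal F_R$, with $\Sigma=\{|\operatorname{Re}z|\le W+1\}$.

1. All roots satisfy $|\operatorname{Re}z|\le W$. For each small $\varepsilon>0$ there is a height above which every root is within $\varepsilon$ of some $\zeta_k$, and every $\zeta_k$ has exactly one root within $\varepsilon$.
2. The number of roots of height at most $K$ is $KT/\pi+O(1)$.
3. On $\Sigma$ we have $|M_f(z)|\le C/(1+|z|)$. At points of $\Sigma$ at distance at least $\varepsilon$ from $Z_f$, we have $|M_f(z)|\ge c_\varepsilon/(1+|z|)$.

*Proof.* Let $\omega(z)=\max(1,e^{-T\operatorname{Re}z})$. For $h\in L^1(0,T)$, approximation by $C^1$ functions and integration by parts show that $M_h=o(\omega)$ as $|z|\to\infty$. After rescaling to $(0,1)$, this is uniform over compact subsets of $L^1$. Applying it to $f'$ gives
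$$S_f(z)=f(0)-f(T)e^{-zT}+o(\omega(z)) \tag{1}$$
uniformly on $\mathcal F_R$. The main term has simple zeros at the $\zeta_k$. Its modulus is at least $c_\varepsilon\omega$ at distance $\varepsilon$ or more from them. Rouché's theorem now gives part 1. Jensen's formula and $M_f(0)=1$ bound the number of roots in any fixed disc, which gives part 2.

The upper bound in part 3 follows from (1). Suppose the lower bound fails along $f_\nu\to f$ and $z_\nu\in\Sigma$. If a subsequence of $z_\nu$ converges, its limit is a root of $f$, and Hurwitz's theorem puts roots of $f_\nu$ within $\varepsilon$ of $z_\nu$. This is a contradiction. If $|z_\nu|\to\infty$, part 1 keeps $z_\nu$ at distance $\varepsilon/2$ from the points $\zeta_k$ of $f_\nu$, and (1) gives a contradiction. ∎

**Lemma 2.** If $f,g\in\mathcal P$ have the same roots outside a disc, they have equally many roots inside it. If they have the same roots everywhere, then $f=g$.

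*Proof.* By Hadamard's theorem, $M_g/M_f$ is $e^{\alpha z}$ times a rational function. By (1) it tends to $g(0)/f(0)$ as $z\to+\infty$. Hence $\alpha=0$ and the rational function has degree zero. If it has no zeros or poles, it is constant, and its value at $0$ is $1$. ∎

**Lemma 3.** The regular tuples are open in $\mathcal F_R^N$, and open and dense in $\mathcal P^N$. For a compact set $\mathcal K\subset\mathcal F_R^N$ of regular tuples there is a $\delta>0$ such that
$$|\theta_{f_j}-\theta_{f_k}|\ge\delta,\qquad \operatorname{dist}(Z_{f_j},Z_{f_k})\ge\delta\qquad(\mathbf f\in\mathcal K,\ j\ne k). \tag{2}$$

*Proof.* Let $(f_\nu,g_\nu)\to(f,g)$ in $\mathcal F_R^2$. If the difference of their slopes tends to zero, then $\theta_f=\theta_g$. Suppose instead that they have roots with $|z_\nu-w_\nu|\to0$. A bounded subsequence gives a common root of $f$ and $g$, and an unbounded one gives $\theta_f=\theta_g$ by Lemma 1. This proves openness and (2).

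*Tilting* $f$ to $e^{tu}f(u)/M_f(-t)$ adds $t$ to its slope and to all its roots. If each $f_j$ is tilted by $t_j$, the result is regular unless some $t_j-t_k$ lies in a countable set. This proves denseness. ∎

### B. Solution Set of a Single Path

For $N\ge2$, the analogue of the solution set of the EPS is
$$V(\mathbf f)=\{\mathbf g\in\mathcal P^N: g_1*\dots*g_N=f_1*\dots*f_N\}.$$

**Theorem 1.**

1. If $\mathbf f$ is regular, then $V(\mathbf f)\cap\mathcal F_R^N$ is finite for every $R$.
2. The map $\mathbf g\mapsto g_1*\dots*g_N$ is injective on some neighborhood of $\mathbf f$ if and only if $\mathbf f$ is regular.
3. If $\mathbf f$ is regular, then $V(\mathbf f)$ is infinite and accumulates at $\mathbf f$ in $H^{s'}$ for every $s'<1$.

Part 3 shows that the threshold $1$ in the assumption $s>1$ cannot be lowered.

*Proof.* 1) Let $\mathbf g\in V(\mathbf f)\cap\mathcal F_R^N$. The real parts of the high roots of the product cluster exactly at the $N$ distinct slopes of $\mathbf f$. Hence $\theta_{g_k}=\theta_{f_{\sigma(k)}}$ for a permutation $\sigma$. By Lemma 1, $g_k$ and $f_{\sigma(k)}$ have the same roots above a height that depends only on $R$ and $\mathbf f$. The remaining roots can be shared in finitely many ways, and by Lemma 2 each way gives at most one tuple.

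2) Let $\mathbf f$ be regular and let $\mathbf g,\mathbf g'$ be close to it. By Lemma 3, the pair $(g_j,g'_k)$ is regular whenever $j\ne k$. If the two convolutions agree, then $g_j$ and $g_j'$ must have the same roots. Hence $\mathbf g=\mathbf g'$.

For the converse we move roots. Let $z_0\in Z_f$, let $w$ be non-real, and define on $[0,T]$
$$v(u)=\int_0^ue^{z_0(u-x)}f(x)\,dx,\qquad \alpha=\frac{(z_0-w)(z_0-\bar w)}{z_0-\bar z_0},$$
$$f^{z_0\to w}=|z_0/w|^2\,\bigl(f+2\operatorname{Re}(\alpha v)\bigr).$$
Since $v'=z_0v+f$ and $v(0)=v(T)=0$, we have $M_v=M_f/(z-z_0)$. So $f^{z_0\to w}$ has transform
$$\Bigl|\frac{z_0}{w}\Bigr|^2\,\frac{(z-w)(z-\bar w)}{(z-z_0)(z-\bar z_0)}\,M_f(z),$$
which equals $1$ at the origin. As $w\to z_0$, it tends to $f$ in $\mathcal P$.

If $f_1$ and $f_2$ share a root $z_0$, we may move that root to a nearby $w$ in either one. This gives two distinct tuples, arbitrarily close to $\mathbf f$, with the same convolution.

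If $f_1$ and $f_2$ share a slope, choose $z_\nu\in Z_{f_1}$ and $w_\nu\in Z_{f_2}$ with $\operatorname{Im}z_\nu\to\infty$ and $|z_\nu-w_\nu|$ bounded. Rescale $X_1$ by $\lambda_\nu=\operatorname{Im}z_\nu/\operatorname{Im}w_\nu\to1$, and then tilt it by $w_\nu-z_\nu/\lambda_\nu$. This number is real and tends to zero. The resulting tuples tend to $\mathbf f$ and have a common root, so the previous case applies.

3) Choose $z_\nu\in Z_{f_1}$ and $w_\nu\in Z_{f_2}$ with $\operatorname{Im}z_\nu\to\infty$ and $|z_\nu-w_\nu|$ bounded. Replace $f_1,f_2$ by $f_1^{z_\nu\to w_\nu},f_2^{w_\nu\to z_\nu}$. The convolution is unchanged, while the tuple changes because $z_\nu\ne w_\nu$. Here $\alpha=O(1)$, and integration by parts gives $\|v\|_\infty=O(1/|z_\nu|)$ and $\|v'\|_\infty=O(1)$. So the new functions are eventually positive and, by interpolation, converge to the old ones in $H^{s'}$. ∎

### C. Matching Using 1-identifiability

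**Theorem 2.** Let $A$ be 1-identifiable and $\mathbf f$ regular. If $\mathbf g\in\mathcal P^N$ has the same path marginals as $\mathbf f$, then $\mathbf g=\mathbf f$.

*Proof.* As in Theorem 1, on each path the slopes of $\mathbf g$ are a permutation of those of $\mathbf f$. The slopes of $\mathbf f$ are distinct, so there is a single map $\sigma$ with $\theta_{g_k}=\theta_{f_{\sigma(k)}}$, and it permutes each $p_i$. It is therefore a permutation of $[N]$ that preserves the columns of $A$. Hence it is the identity, and $g_j$ and $f_j$ have the same high roots.

Let $u(z),v(z)\in\mathbb Z_+^N$ list the multiplicities of $z$ as a root of the members of $\mathbf f$ and $\mathbf g$. Then $Au(z)=Av(z)$, and Lemma 2 gives
$$\sum_z\bigl(\|v(z)\|_1-\|u(z)\|_1\bigr)=0 .$$
By regularity, $u(z)=\mu e_j$ for some $j$ and some $\mu\ge0$. Since $Av(z)$ has an entry equal to $\mu$, we get $\|v(z)\|_1\ge\mu$. So every term in the sum vanishes. If $\mu>0$, column $j$ is then the convex combination of columns with weights $v(z)/\mu$. The columns are distinct vertices of the unit cube, so $v(z)=u(z)$. Lemma 2 finishes the proof. ∎

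The condition on $A$ is necessary, since links with equal columns can be interchanged.

## IV. Root Tomography Scheme

We first show that a density is stably determined by its roots up to a given height. We then estimate the roots of each path, assign them to links, and fit a density to each group. The other paths are needed only for roots of logarithmic height. This is why the shortest path through a link sets its rate.

### A. Recovering a Density from Its Roots

To allow for multiple roots, we group roots as follows. Fix a small $r>0$. The *cells* of $f\in\mathcal F_R$ are the connected components of the union of the closed discs of radius $r$ about the points of $Z_f\cup\{0\}$. By Lemma 1, a horizontal band of bounded width contains boundedly many roots. So for $r$ small enough, uniformly in $f$:

- each cell has diameter at most $1/R$ and contains boundedly many roots;
- the cell of the origin contains no root;
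- $|S_f|\ge c$ on the boundary of every cell.

Constants may now depend on $r$. For $F$ holomorphic near a cell $D$, define
$$\|F\|_D=\sup_D|F|,\qquad |F|_D=\inf_\psi\|F-S_f\psi\|_D ,$$
where $\psi$ ranges over functions holomorphic near $D$. The seminorm $|F|_D$ is at most $\|F\|_D$. It is at least $|F(z)|$ for each zero $z\in D$ of $S_f$.

For any family of cells, the sub-mean value inequality gives
$$\sum_D\|F\|_D^2\le C\iint_U|F|^2, \tag{3}$$
where $U\subset\Sigma$ is the $\frac12$-neighborhood of their union. In particular, Plancherel's theorem gives $\sum_D\|M_h\|_D^2\le C\|h\|_2^2$ for $h\in L^2(0,R)$. The next lemma is a converse.

**Lemma 4.** If $f\in\mathcal F_R$ has endpoint $T$ and $h\in L^2(0,T)$, then $\|h\|_2^2\le C\sum_D|M_h|_D^2$.

*Proof.* Let $w=W+2+\mathrm iy$. Integrate $M_h(z)/(S_f(z)(w-z))$ over expanding squares centered at the origin, with horizontal sides midway between consecutive $\zeta_k$. On these squares $M_h/S_f=o(1)$ by the proof of Lemma 1, so the integrals tend to zero. Hence
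$$\frac{M_h(w)}{S_f(w)}=\sum_D\frac1{2\pi\mathrm i}\oint_{\partial D}\frac{M_h(z)}{S_f(z)}\frac{dz}{w-z}. \tag{4}$$
In each integral we may subtract from $M_h/S_f$ any function holomorphic near $D$.

For $\phi\in L^2(\mathbb R)$ of norm one, put $\Phi(z)=\int\phi(y)(W+2+\mathrm iy-z)^{-1}dy$. On each vertical line in $\Sigma$, this is a convolution of $\phi$ with a kernel whose Fourier transform is bounded by $2\pi$. So (3) gives $\sum_D\|\Phi\|_D^2\le C$. The integral of $\phi$ against any finite partial sum of (4) is therefore at most
$$C\sum_D|M_h|_D\|\Phi\|_D\le C\Bigl(\sum_D|M_h|_D^2\Bigr)^{1/2}.$$
By duality and Fatou's lemma, the same bound holds for the $L^2(dy)$ norm of $M_h(w)/S_f(w)$. Since $S_f$ is bounded on this line, Plancherel's theorem gives the claim. ∎

We now truncate the sum and allow the endpoints to differ.

**Lemma 5.** There are $\eta_0,K_0>0$ with the following property. Let $f,g\in\mathcal F_R$ have endpoints differing by $\eta\le\eta_0$, and let $K\ge K_0$. Put $\Delta^2=\sum_D|M_g|_D^2$, summed over the cells of $f$ of height at most $K$ other than the cell of the origin. Then
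$$\|f-g\|_1\le C(\Delta+K^{-s}).$$

*Proof.* For an interval $I$, let $\mathcal N_I(F)^2$ be the sum of $|F|_D^2$ over the cells with height in $I$. Put $h=g-f$. On the cell of the origin, $|M_h|_D=0$ because $M_h(0)=0$. On every other cell, $|M_h|_D=|M_g|_D$. Thus $\Delta=\mathcal N_{[0,K]}(M_h)$.

Let $T_-$ be the smaller endpoint. Write $h=h_0+h_1$, with $h_0$ supported on $[0,T_-]$ and $h_1$ on $(T_-,T_-+\eta]$. Put $\beta=\|h_0\|_2$ and $J=\min(K/2,1/(6\eta))$. The choice of $K_0$ and $\eta_0$ makes $J$ as large as we need.

*Step 1: The part $h_0$.* Integration by parts and (3) give
$$t:=\mathcal N_{(J,\infty)}(M_{h_0})\le C\bigl(J^{-1/2}\|h_0\|_\infty+J^{-1}\|h_0'\|_2\bigr),$$
with the derivative taken on $(0,T_-)$. On that interval $\|h_0\|_{H^s}\le C$. The Sobolev interpolation inequalities therefore give $\|h_0'\|_2\le C\beta^{1-1/s}$ and $\|h_0\|_\infty\le C\beta^{1-1/(2s)}$. By Young's inequality, for every $\gamma>0$,
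$$t\le\gamma\beta+C_\gamma J^{-s}. \tag{5}$$

*Step 2: The part $h_1$.* On its support, $h_1$ has one sign and $c\le|h_1|\le C$. Hence $|M_{h_1}|\le C\eta$ on $\Sigma$. On cells of height at most $2J$ we have $|z|\eta\le\frac12$, so $\operatorname{Re}e^{-zx}\ge c$ for $0\le x\le\eta$. Hence $|M_{h_1}|\ge c\eta$ on those cells. Counting cells gives
$$\mathcal N_{[0,J]}(M_{h_1})\le C\eta\sqrt J,\qquad \mathcal N_{(J,2J]}(M_{h_1})\ge c\,\eta\sqrt J. \tag{6}$$

*Step 3: Combining the bounds.* The second inequality in (6) and the triangle inequality give $\eta\sqrt J\le C(\Delta+t)$. Lemma 4 for $h_0$ and the first inequality in (6) give $\beta\le C(\Delta+\eta\sqrt J+t)$. So $\beta+\eta\le C(\Delta+t)$. Using (5) with small $\gamma$, we obtain
$$\beta+\eta\le C(\Delta+J^{-s})\le C(\Delta+K^{-s}+\eta^s).$$
Since $s>1$, the last term is absorbed on the left when $\eta_0$ is small. Finally, $\|h\|_1\le C(\beta+\eta)$. ∎

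### B. Estimating and Matching the Roots

Let
$$\hat G_i(z)=\frac1n\sum_{l=1}^ne^{-zY_{il}},\qquad K_i=n^{1/(2s+2N_i-1)} .$$
We write $F[w_I]$ for the divided difference of $F$ at the nodes $(w_k)_{k\in I}$, with repeated nodes allowed.

**Algorithm 1: Root tomography.**

*Phase 1: Find the roots.* For each path $i$, compute the multiset $\hat Z_i$ of zeros of $\hat G_i$ in $\Sigma$ of height at most $K_i+1$.

*Phase 2: Match roots to links.*

1. If $z\in\hat Z_i$ has height at most $\log n$, give it the label $j$ for which $\{i':|\hat G_{i'}(z)|\le n^{-1/4}\}=\mathcal G_j$.
2. If $z\in\hat Z_i$ is higher, consider the points of $\hat Z_i$ with height in $[\frac12\log n,\log n]$. Give $z$ the label of the one whose real part is nearest to $\operatorname{Re}z$.

*Phase 3: Fit the densities.* For each link $j$, choose a shortest path $i\in\mathcal G_j$. Let $w_1,\dots,w_q$ be the points of $\hat Z_i$ labelled $j$. Output a minimizer $\hat f_j$ of
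$$\mathcal L(g)=\sum_I|M_g[w_I]|^2$$
over those $g\in\mathcal F_R$ whose endpoint is within $K_i^{-1/2}$ of $\pi q/K_i$. The sum is over the nonempty $I\subseteq[q]$ whose nodes have diameter at most $1/R$.

If some step is undefined, output a fixed density. The terms of $\mathcal L$ with $|I|>1$ are there only to handle clustered roots. For each value of the endpoint, Phase 3 minimizes a convex quadratic function over a convex set. The algorithm depends on $A$, $s$ and $R$ only.

For the analysis, fix a compact set $\mathcal K\subset\mathcal F_R^N$ of regular tuples. Take $\delta$ from (2) and $r<\delta/4$. All constants, and the meaning of "large $n$", are uniform over $\mathbf f\in\mathcal K$.

Put $\xi_i=\hat G_i-G_i$. Let $\mathcal A$ be the event that $|\xi_i|\le n^{-1/2}\log n$ for every $i$, at all points of $\Sigma$ of height at most $n$. The function $e^{-zY_i}$ and its derivative in $z$ are bounded on $\Sigma$. Hoeffding's inequality on a grid of mesh $1/n$ therefore gives $\Pr(\mathcal A^c)\le C/n$.

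**Lemma 6.** For large $n$, the following hold on $\mathcal A$.

1. Each point of $\hat Z_i$ is within $r/2$ of $Z_{f_j}$ for exactly one $j\in p_i$.
2. Let $j\in p_i$, and let $D$ be a cell of $f_j$ of height at most $K_i+1$, other than the cell of the origin. Then $|\hat G_i(z)|\ge c(1+|z|)^{-N_i}$ on $\partial D$, and $\hat G_i$ and $M_{f_j}$ have equally many zeros in $D$.
3. If $A$ is 1-identifiable, Phase 2 gives each point of $\hat Z_i$ the label $j$ of part 1.

*Proof.* By Lemma 1, $|G_i(z)|\ge c(1+|z|)^{-N_i}$ at points of $\Sigma$ at distance at least $r/2$ from the zeros of $G_i$. Up to height $K_i+2$ this dominates $|\xi_i|$, since $K_i^{N_i}n^{-1/2}\log n\to0$. Parts 1 and 2 follow from (2) and Rouché's theorem.

Let $z\in\hat Z_i$ be near $Z_{f_j}$ and of height at most $\log n$. For $k\ne j$, Lemma 1 and (2) give $c/\log n\le|M_{f_k}(z)|\le C$. Since $G_i(z)=-\xi_i(z)$, it follows that $|M_{f_j}(z)|\le Cn^{-1/2}(\log n)^N$. So $|\hat G_{i'}(z)|\le n^{-1/4}$ exactly when $j\in p_{i'}$. As the sets $\mathcal G_j$ are distinct, $z$ gets the label $j$.

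Above height $\frac12\log n$, the points near $Z_{f_j}$ have real part within $r$ of $\theta_{f_j}$. By part 2, each $j\in p_i$ has such a point below height $\log n$. The slopes are more than $4r$ apart, so the second rule is also correct. ∎

### C. Rate of Convergence

**Theorem 3.** Let $A$ be 1-identifiable, and let $\mathcal K\subset\mathcal F_R^N$ be a compact set of regular tuples. Then, for every link $j$, Algorithm 1 satisfies
$$\sup_{\mathbf f\in\mathcal K}\mathbb E\|\hat f_j-f_j\|_1\le C\,n^{-s/(2s+2\ell_j-1)}. \tag{7}$$
No assumption is needed on the dependence between samples of different paths.

*Proof.* Let $i$ be the path chosen for $j$. Drop the index $i$, and write $\ell=\ell_j$ and $g=\hat f_j$. We work on $\mathcal A$ with $n$ large. Cells are those of $f_j$ of height at most $K+1$, other than the cell of the origin. Put
$$Q=G/M_{f_j},\qquad \epsilon_D=K^{\ell-1}\|\xi\|_D .$$
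By Lemma 1 and (2), $|Q|\ge cK^{1-\ell}$ on the cells.

By Lemmas 1 and 6, $q=KT_j/\pi+O(1)$. So $f_j$ is feasible in Phase 3, and the endpoint of $g$ is within $2K^{-1/2}\le\eta_0$ of $T_j$.

*Step 1: The true density fits well.* On the cells, $M_{f_j}=\hat G/Q-\xi/Q$. The first term vanishes at the nodes, with multiplicity, so its divided differences are zero. Hence
$$M_{f_j}[w_I]=-\frac1{2\pi\mathrm i}\oint\frac{\xi(z)\,dz}{Q(z)\prod_{k\in I}(z-w_k)},$$
where the integral is over the boundaries of the cells containing these nodes. The nodes are at distance at least $r/2$ from the boundaries. Each $I$ has bounded size, and each cell meets the nodes of boundedly many $I$. Therefore
$$\mathcal L(g)\le\mathcal L(f_j)\le C\sum_D\epsilon_D^2. \tag{8}$$

*Step 2: A good fit is nearly divisible by $M_{f_j}$.* Let $D$ have height $y\le K$. All zeros of $\hat G$ in $D$ are nodes. Let $P_D$ be the Hermite interpolation polynomial of $M_g$ at these nodes. Its coefficients in Newton's form are divided differences that occur in $\mathcal L(g)$, so
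$$\sum_D\|P_D\|_D^2\le C\mathcal L(g). \tag{9}$$
The contour formula for divided differences and Lemma 1 also give $\|P_D\|_D\le C/(1+y)$.

The function $\psi=(M_g-P_D)/\hat G$ is holomorphic near $D$. By Lemma 6 and the maximum principle,
$$\|\psi\|_D\le C(1+y)^{\ell-1}\le CK^{\ell-1}.$$
Now $M_g-G\psi=P_D+\xi\psi$, and $G\psi$ is a holomorphic multiple of $S_{f_j}$ near $D$. Hence $|M_g|_D\le\|P_D\|_D+C\epsilon_D$. With (8) and (9), the quantity $\Delta$ of Lemma 5 satisfies $\Delta^2\le C\sum_D\epsilon_D^2$.

*Step 3: Expectation.* On $\Sigma$ we have $\mathbb E|\xi(z)|^2\le C/n$. So (3) gives $\mathbb E\sum_D\epsilon_D^2\le CK^{2\ell-1}/n=CK^{-2s}$. By Lemma 5,
$$\mathbb E\|\hat f_j-f_j\|_1\le CK^{-s}+2\Pr(\mathcal A^c),$$
which proves (7). ∎

### D. Optimality

**Theorem 4.** Let $A$ and $\mathbf f\in\mathcal P^N$ be arbitrary, and let the samples of different paths be independent. Suppose $T_j$ and all $f_k$ with $k\ne j$ are known, while the density $g$ of link $j$ is known to lie in a given neighborhood $\mathcal U$ of $f_j$. Then every estimator satisfies
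$$\sup_{g\in\mathcal U}\mathbb E\|\hat g-g\|_1\ge c\,n^{-s/(2s+2\ell_j-1)} .$$

*Proof.* Write $T=T_j$ and $J=\lceil n^{1/(2s+2\ell_j-1)}\rceil$. Let $\chi$ be the $N$th derivative of a nonzero function in $C_c^\infty(0,T/3)$. For $0\le k<J$, put
$$\chi_k(u)=\kappa J^{-s}\chi\bigl(J(u-T/3)-kT/3\bigr).$$
These functions have integral zero and disjoint supports in $[T/3,2T/3]$. For $\mathbf b\in\{0,1\}^J$, let $g_{\mathbf b}=f_j+\sum_kb_k\chi_k$. The perturbation has $H^\nu$ norm at most $C\kappa J^{\nu-s}$ for each integer $\nu\ge0$, and so has $H^s$ norm at most $C\kappa$ by interpolation. For small $\kappa$, therefore, $g_{\mathbf b}\in\mathcal U$ and $g_{\mathbf b}\ge f_j/2$.

Let $i\in\mathcal G_j$, and let $\mu_i$ be the law of the sum of the other links of path $i$. The function $\chi_k*\mu_i$ is supported in $[T/3,\ \sum_{l\in p_i}T_l-T/3]$. On this fixed interval, $g_{\mathbf b}*\mu_i\ge\frac12f_j*\mu_i\ge c$. By Lemma 1, the Fourier transform of $\mu_i$ is $O(|y|^{1-N_i})$. So flipping $b_k$ changes the law of $Y_i$ by a Kullback–Leibler divergence of at most
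$$C\|\chi_k*\mu_i\|_2^2\le C\int|M_{\chi_k}(\mathrm iy)|^2|y|^{2-2N_i}dy\le C\kappa^2J^{-(2s+2N_i-1)}\le C\kappa^2/n .$$
The integral converges because $M_\chi$ vanishes to order $N$ at the origin. The divergence for the whole sample is thus bounded.

Assouad's lemma [17, Thm. 2.12] states that a uniform bound on the divergence between adjacent vertices forces any estimator of $\mathbf b$ to make $cJ$ errors in expectation, for some $\mathbf b$. Each error costs at least $\frac12\|\chi_k\|_1=c\kappa J^{-s-1}$ in $L^1$. The claim follows. ∎

By Lemma 3, every regular tuple has a neighborhood contained in a set $\mathcal K$ as in Theorem 3. On it, Theorems 3 and 4 show that the minimax rate for each link is the same whether or not the other links are known.

## V. Universality

The 1-identifiability of $A$ entered Theorem 3 only through the labels. Prior information can supply the labels instead.

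**Theorem 5.** Let $\mathcal K=\mathcal K_1\times\dots\times\mathcal K_N\subset\mathcal F_R^N$ be a known compact set of regular tuples. Then the bound (7) is attainable for every $A$, including $A=(1,\dots,1)$.

*Proof.* Since $\mathcal K$ is a product, (2) shows that the known sets $\bigcup_{g\in\mathcal K_j}Z_g$ are at least $\delta$ apart. In Phase 2, label each root by the nearest of these sets. By part 1 of Lemma 6 the labels are correct on $\mathcal A$. The proof of Theorem 3 then applies unchanged. ∎

**Corollary 1.** Suppose only $X_1+\dots+X_N$ is sampled, with $N\ge2$. Take the loss $\sum_j\|\hat f_j-f_j\|_1$, and let $\mathbf f\in\mathcal P^N$.

1. If $\mathbf f$ is regular, the minimax risk over every sufficiently small neighborhood of $\mathbf f$ is of order $n^{-s/(2s+2N-1)}$.
2. Otherwise, the minimax risk over every neighborhood of $\mathbf f$ is bounded away from zero.

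*Proof.* In the first case, Lemma 3 lets us take each $\mathcal K_j$ to be a small closed ball of $\mathcal F_R$ about $f_j$. Theorems 4 and 5 then apply. In the second case, Theorem 1 gives two distinct tuples in the neighborhood whose samples have the same law. ∎

The prior information need not be local. The next result uses a classical argument of Pólya [18].

**Corollary 2.** Let $I_1,\dots,I_N$ be known disjoint compact intervals, and let
$$\mathcal K_j=\{g\in\mathcal F_R: g'/g\in I_j\text{ a.e. on its support}\}.$$
From $n$ samples of $X_1+\dots+X_N$, all $N$ densities can be estimated at the rate $n^{-s/(2s+2N-1)}$, uniformly over $\prod_j\mathcal K_j$. If the intervals have nonempty interior and $R$ is large, this rate is optimal.

*Proof.* Each $\mathcal K_j$ is closed in $\mathcal F_R$, and its members have slope in $I_j$. Let $g\in\mathcal K_j$ and $x>\max I_j$. Then $p(u)=g(u)e^{-xu}$ has $p'<0$ almost everywhere. For $y\ne0$, integration by parts gives
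$$\operatorname{Re}\bigl(\mathrm iy\,M_g(x+\mathrm iy)\bigr)=p(T)(1-\cos yT)-\int_0^Tp'(u)(1-\cos yu)\,du>0 .$$
So no root has real part $x$. The reflection $u\mapsto T-u$ handles $x<\min I_j$. Thus all roots have real part in $I_j$, every tuple in the product is regular, and Theorem 5 applies.

For optimality, use the proof of Theorem 4 at truncated exponential densities with slopes in the interiors of the $I_j$. The perturbations are $O(\kappa)$ in both $C^1$ and $H^s$, so they stay in $\mathcal K_j$. ∎

## VI. Examples

### A. Networks with Several Paths

The two networks simulated in [1] have routing matrices
$$\begin{pmatrix}1&1&0\\1&0&1\end{pmatrix},\qquad\begin{pmatrix}1&1&0&0\\1&0&1&0\\0&1&0&1\end{pmatrix}.$$
Both are rank deficient and 1-identifiable, and every path has two links. Near any regular tuple, each link density therefore has minimax rate $n^{-s/(2s+3)}$.

The first network also shows the role of positivity at the endpoints. The laws of $0$, $X_1+X_2$ and $X_1+X_3$, used as link laws, reproduce both path marginals. Our model excludes this alternative because none of these three laws lies in $\mathcal P$.

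### B. A Single Path

Let $f_j(u)\propto e^{-\lambda_ju+b_j(u)}$ on $[0,T_j]$, with the stage parameters $(\lambda_1,\lambda_2,\lambda_3)=(5,3,1)$ used in [1]. Suppose the $T_j$ and the functions $b_j$ are unknown, subject to $|b_j'|\le0.9$ and $f_j\in\mathcal F_R$. By Corollary 2, samples of the one sum $X_1+X_2+X_3$ recover all three densities at the rate $n^{-s/(2s+5)}$.

## VII. Discussion

The two-phase structure of GNT does not depend on a parametric model. For generic smooth densities that are positive on bounded intervals, one path determines its links up to finitely many alternatives in each smoothness ball. The remaining paths, or coarse prior information, select among them. Each link is then learned at the rate that would be optimal if all the others were known.

The results concern rates. The constants depend on the network and on the separation $\delta$, the algorithm needs $s$ and $R$, and we have not tested it numerically. Densities that vanish at an endpoint or have an atom at zero are not covered. Their roots can follow logarithmic curves instead of vertical lines, and we do not know when the oracle rate remains attainable for them.
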